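# Traffic Equilibrium: A Short Proof of the Existence and Construction of Strongly Acyclic Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Traffic equilibrium with fixed demand and additive route costs can be posed over link flows or over path flows. Hagstrom and Tseng proved that, if the demand can be routed, the costs are continuous, and no directed cycle ever has negative cost, then the two problems have a common solution that is strongly acyclic. They also proved that one linear program turns any solution into such a solution, provided cycle costs are nonnegative and the cost function is either continuous and pseudomonotone or strictly $f$-monotone. We give short proofs of both theorems at full strength. Existence comes from a single application of Brouwer's theorem, using a toll that must vanish at the fixed point. This removes the sequence of perturbed equilibria, the compactness lemma, Hoffman's error bound, and Gallager's decomposition theorem from the argument.

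# 1 Introduction

We consider travelers who choose least-cost routes through a congested network. Demand is fixed, the cost of a route is the sum of its arc costs, and the cost of an arc may depend on the flow anywhere in the network. A link-flow description allows traffic to circulate around cycles, while a description by simple paths does not. The question is when the two descriptions have an equilibrium in common.

Let the network have $m$ nodes, $n$ arcs, and node-arc incidence matrix $\mathbf A$, with $+1$ at the tail of an arc and $-1$ at its head. For $j=1,\ldots,q$, *commodity* $j$ must send $d_j>0$ units from node $s_j$ to node $t_j\ne s_j$. The vector $\mathbf b^j$ equals $d_j$ at $s_j$, $-d_j$ at $t_j$, and zero elsewhere. The feasible link flows form the convex set

$$L=\Big\{\sum_j\mathbf x^j\ \Big|\ \mathbf A\mathbf x^j=\mathbf b^j,\ \mathbf x^j\ge\mathbf 0,\ j=1,\ldots,q\Big\}.$$

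Let $P\subseteq L$ consist of the total arc flows obtained by splitting each $d_j$ among the simple directed paths from $s_j$ to $t_j$. As a linear image of a product of simplices, $P$ is a polytope. Given arc costs $\mathbf F:\Re^n_+\to\Re^n$, the two equilibrium problems are

$$\begin{array}{lll}
\text{LVI:}&\text{find }\mathbf x\in L\text{ with}&\mathbf F(\mathbf x)\cdot(\mathbf y-\mathbf x)\ge0\quad\forall\,\mathbf y\in L,\\
\text{PVI:}&\text{find }\mathbf x\in P\text{ with}&\mathbf F(\mathbf x)\cdot(\mathbf y-\mathbf x)\ge0\quad\forall\,\mathbf y\in P.
\end{array}$$

Hagstrom and Tseng [5] relate these problems through *strongly acyclic* flows. In such a flow no commodity uses a cycle, however the total is divided among the commodities. The notion is due to Gallager [3]. Kameda, Li, and Altman [8] later studied a related loop-free property in multiclass routing. The principal results of [5] are an existence theorem (Theorem 3.4) and a construction theorem (Theorem 3.5). The proofs in [5] are the only earlier ones we know at this generality.

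The existence theorem is the harder of the two, and its difficulty comes from cycles of zero cost. Hagstrom and Tseng add a constant toll $u>0$ to every arc, solve the perturbed problems, and extract a limit as $u\to0$. They must then show that strong acyclicity survives the limit. For this they characterize it by a linear program, using Gallager's decomposition theorem, and control the dependence of that program on its right-hand side by Hoffman's error bound.

We keep their uniform toll but let its size depend on the flow. There is a closed set $M$ containing every flow that is cheapest for some cost vector with positive cycle sums, and we take the toll to be the distance to $M$. An equilibrium with a positive toll would lie in $M$, where the toll is zero. So a single tolled equilibrium already solves the original problem.

This choice of toll is the contribution of the paper, and its ingredients are familiar. Describing undominated points by positive weights goes back to Arrow, Barankin, and Blackwell [1] and Isermann [7]. As we recall it, Gallager [3] also describes loop-free flows by finitely many positive length vectors. None of these characterizations is needed here. Making a parameter depend on the unknown through a distance function is a known device in fixed-point theory [4], and the projection map we use is the standard one for variational inequalities [6].

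For the construction theorem the gain is more modest. The linear program is Gallager's, and the monotonicity calculations are those of [5], with Minty's segment argument [9] written out. The simplification is that canceling one cycle replaces the appeal to Gallager's theorem.

Section 2 proves two elementary lemmas about fixed costs. Section 3 proves all five theorems of [5], numbered as they are there. Section 4 gives two examples that explain the form of the existence proof, and Section 5 is a summary. Apart from elementary facts about polytopes and Euclidean projection, the only result we quote is Brouwer's theorem: *a continuous map from a nonempty compact convex subset of $\Re^n$ to itself has a fixed point.* Vector inequalities are componentwise, and $\mathbf 1$ is the vector of ones.

# 2 Preliminary Results

A *representation* of $\mathbf x\in L$ is a tuple $(\mathbf x^1,\ldots,\mathbf x^q)$ as in the definition of $L$, with sum $\mathbf x$. A flow *uses* a cycle if it is positive on all arcs of that cycle. Cycles are always simple and directed. We call $\mathbf x$ *weakly acyclic* if it has a representation in which no $\mathbf x^j$ uses a cycle, and *strongly acyclic* if all its representations have this property.

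A vector $\mathbf c\in\Re^n$ is *cycle-wise nonnegative* (*cycle-wise positive*) if its sum over each cycle is nonnegative (positive). The function $\mathbf F$ has either property on a set if all its values on that set do. We write $P(\mathbf c)$ and $L(\mathbf c)$ for the sets of minimizers of $\mathbf y\mapsto\mathbf c\cdot\mathbf y$ over $P$ and over $L$. Thus PVI asks for $\mathbf x\in P(\mathbf F(\mathbf x))$, and LVI asks for $\mathbf x\in L(\mathbf F(\mathbf x))$.

The first lemma is the classical decomposition of a flow into paths and cycles [2], in the form we need.

**Lemma 2.1** *Let $\mathbf c$ be cycle-wise nonnegative.*

*(a) If $\mathbf x,\mathbf z\in L$ and $\mathbf z\le\mathbf x$, then $\mathbf c\cdot\mathbf z\le\mathbf c\cdot\mathbf x$.*

*(b) For each $\mathbf x\in L$ there is a $\mathbf z\in P$ with $\mathbf z\le\mathbf x$. If $\mathbf x$ is weakly acyclic, we may take $\mathbf z=\mathbf x$.*

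*(c) $P(\mathbf c)\subseteq L(\mathbf c)$.*

*Proof:* A nonzero nonnegative circulation uses a cycle, since by conservation we can follow arcs of positive flow until a node repeats. Subtracting as much flow as possible around that cycle leaves a nonnegative circulation with smaller support. By induction, every nonnegative circulation is a nonnegative combination of cycles. Applying this to $\mathbf x-\mathbf z$ gives (a).

For (b), take a representation of $\mathbf x$. Make each $\mathbf x^j$ a circulation by adding a new arc from $t_j$ to $s_j$ with flow $d_j$, and decompose it into cycles. The cycles through the new arc give simple paths from $s_j$ to $t_j$ of total weight $d_j$. Keeping only these paths, for all $j$, gives $\mathbf z$. If no $\mathbf x^j$ uses a cycle, nothing is discarded.

By (a) and (b), each point of $L$ costs at least as much as some point of $P$. This gives (c). ∎

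**Lemma 2.2** *Let $\mathbf c$ be cycle-wise positive and let $\mathbf x\in L$. If $\mathbf c\cdot\mathbf x\le\mathbf c\cdot\mathbf y$ for all $\mathbf y\in L$ with $\mathbf y\le\mathbf x$, then $\mathbf x$ is strongly acyclic. In particular, all points of $L(\mathbf c)$ are strongly acyclic.*

*Proof:* Suppose that some $\mathbf x^j$ in some representation of $\mathbf x$ uses a cycle. Lowering $\mathbf x^j$ slightly around that cycle gives $\mathbf y\in L$ with $\mathbf y\le\mathbf x$ and $\mathbf c\cdot\mathbf y<\mathbf c\cdot\mathbf x$, a contradiction. ∎

# 3 Common Solutions of the Two Formulations

The first three theorems follow at once by freezing the costs at $\mathbf c=\mathbf F(\mathbf x)$, where $\mathbf x$ is the solution in question.

**Theorem 3.1** *For $\mathbf F$ cycle-wise nonnegative on $L$, the solutions of PVI are among those of LVI.*

*Proof:* Apply Lemma 2.1(c). ∎

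**Theorem 3.2** *A solution of LVI that is weakly acyclic is also a solution of PVI.*

*Proof:* It lies in $P$ by Lemma 2.1(b), and $P\subseteq L$. ∎

**Theorem 3.3** *For $\mathbf F$ cycle-wise positive on $L$, LVI has only strongly acyclic solutions.*

*Proof:* Apply Lemma 2.2. ∎

We turn to existence. In [5] the hypotheses on $\mathbf F$ are imposed on all of $L$. We need them only on the subset $P$.

**Theorem 3.4** *Let $L$ be nonempty, and let $\mathbf F$ be continuous and cycle-wise nonnegative on $P$. Then some strongly acyclic flow solves both LVI and PVI.*

*Proof:* The polytope $P$ is nonempty by Lemma 2.1(b). Put

$$M=\bigcup\,\{P(\mathbf c)\mid\mathbf c\text{ is cycle-wise positive}\},\qquad
\mathbf G(\mathbf x)=\mathbf F(\mathbf x)+\operatorname{dist}(\mathbf x,M)\,\mathbf 1 .$$

The set $M$ is nonempty, as it contains $P(\mathbf 1)$. It is closed, because each $P(\mathbf c)$ is a face of $P$ and a polytope has finitely many faces. Its points are strongly acyclic by Lemmas 2.1(c) and 2.2.

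Let $\pi$ be the Euclidean projection onto $P$. By Brouwer's theorem, the continuous map $\mathbf x\mapsto\pi(\mathbf x-\mathbf G(\mathbf x))$ has a fixed point $\mathbf x\in P$. The optimality condition for this projection reads $\mathbf G(\mathbf x)\cdot(\mathbf y-\mathbf x)\ge0$ for all $\mathbf y\in P$. That is,

$$\mathbf x\in P(\mathbf G(\mathbf x)).\tag{1}$$

If $\mathbf x\notin M$, then $\operatorname{dist}(\mathbf x,M)>0$, so $\mathbf G(\mathbf x)$ is cycle-wise positive and (1) gives $\mathbf x\in M$, a contradiction. Hence $\mathbf x\in M$. Therefore $\mathbf x$ is strongly acyclic and $\mathbf G(\mathbf x)=\mathbf F(\mathbf x)$. By (1) it solves PVI, and by Lemma 2.1(c) it solves LVI. ∎

The construction theorem uses two notions of monotonicity. The function $\mathbf F$ is *pseudomonotone* on $L$ if, for all $\mathbf x,\mathbf y\in L$,

$$\mathbf F(\mathbf x)\cdot(\mathbf y-\mathbf x)\ge0\ \Longrightarrow\ \mathbf F(\mathbf y)\cdot(\mathbf y-\mathbf x)\ge0.$$

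It is *strictly $f$-monotone* on $L$ if, for all $\mathbf x,\mathbf y\in L$,

$$(\mathbf F(\mathbf x)-\mathbf F(\mathbf y))\cdot(\mathbf x-\mathbf y)\le0\ \Longrightarrow\ \mathbf F(\mathbf x)=\mathbf F(\mathbf y).$$

**Theorem 3.5** *On $L$, let $\mathbf F$ be cycle-wise nonnegative and either (i) continuous and pseudomonotone or (ii) strictly $f$-monotone. Let $\mathbf x$ solve LVI or PVI. Then the min-cost multicommodity flow problem*

$$\min\ \{\mathbf 1\cdot\mathbf z\mid\mathbf z\in L,\ \mathbf z\le\mathbf x\}\tag{2}$$

*has an optimal solution, and every optimal solution is strongly acyclic and solves both LVI and PVI. Problem (2) is a linear program of size polynomial in the binary length of $\mathbf x$ and $(d_1,\ldots,d_q)$.*

*Proof:* Written in the $nq$ commodity variables, (2) has the constraints $\mathbf A\mathbf z^j=\mathbf b^j$, $\mathbf z^j\ge\mathbf 0$, and $\sum_j\mathbf z^j\le\mathbf x$. After isolated nodes are dropped there are $O(nq)$ constraints, with coefficients $0,\pm1$ and right-hand sides $0,\pm d_j,x_k$. This gives the size bound. The feasible set is compact and contains every representation of $\mathbf x$, so an optimum exists.

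Let $\mathbf z$ be optimal. Every $\mathbf y\in L$ with $\mathbf y\le\mathbf z$ is feasible for (2), so $\mathbf z$ is strongly acyclic by Lemma 2.2 with $\mathbf c=\mathbf 1$. By Theorem 3.1, $\mathbf x$ solves LVI, and by Theorem 3.2 it suffices to show that $\mathbf z$ does too. Fix $\mathbf y\in L$. Lemma 2.1(a) gives

$$\mathbf F(\mathbf w)\cdot\mathbf z\le\mathbf F(\mathbf w)\cdot\mathbf x\qquad\forall\,\mathbf w\in L.\tag{3}$$

In case (i), let $\mathbf w=\mathbf z+t(\mathbf y-\mathbf z)\in L$, where $0<t\le1$. Since $\mathbf F(\mathbf x)\cdot(\mathbf w-\mathbf x)\ge0$, inequality (3) and pseudomonotonicity give

$$t\,\mathbf F(\mathbf w)\cdot(\mathbf y-\mathbf z)=\mathbf F(\mathbf w)\cdot(\mathbf w-\mathbf z)\ge\mathbf F(\mathbf w)\cdot(\mathbf w-\mathbf x)\ge0 .$$

Dividing by $t$ and letting $t\to0$ yields $\mathbf F(\mathbf z)\cdot(\mathbf y-\mathbf z)\ge0$.

In case (ii), LVI and (3) give $\mathbf F(\mathbf x)\cdot(\mathbf x-\mathbf z)\le0\le\mathbf F(\mathbf z)\cdot(\mathbf x-\mathbf z)$, which forces $\mathbf F(\mathbf z)=\mathbf F(\mathbf x)$. Using (3) and LVI once more, we get $\mathbf F(\mathbf z)\cdot\mathbf z\le\mathbf F(\mathbf z)\cdot\mathbf x\le\mathbf F(\mathbf z)\cdot\mathbf y$. ∎

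# 4 Two Examples

The proof of Theorem 3.4 has two ingredients, a toll and a fixed point. The following examples show the role of each. The proofs above do not depend on them.

## 4.1 Without the Toll, a Fixed Point May Use a Cycle

Following [5], take four nodes and the six arcs $(1,2)$, $(1,3)$, $(2,3)$, $(3,2)$, $(2,4)$, $(3,4)$. Send two units of one commodity from node 1 to node 4, and let $\mathbf F=\mathbf 0$. The flows $(2,0,2,0,0,2)$ and $(0,2,0,2,2,0)$ are strongly acyclic. Their midpoint is a fixed point of $\mathbf x\mapsto\pi(\mathbf x-\mathbf F(\mathbf x))$, but it uses the cycle $2\to3\to2$. So the strongly acyclic flows need not form a convex set, and an untolled equilibrium in their convex hull need not be even weakly acyclic.

## 4.2 The Existence Theorem Implies Brouwer's Theorem for a Simplex

Send one unit between two nodes joined by $n$ parallel arcs. Then $L=P$ is the standard simplex, and there are no cycles. Given a continuous $\mathbf g:P\to P$, set $\mathbf F(\mathbf x)=\mathbf x-\mathbf g(\mathbf x)$ on $P$. If $\mathbf x$ solves LVI, the choice $\mathbf y=\mathbf g(\mathbf x)$ gives $-\|\mathbf x-\mathbf g(\mathbf x)\|^2\ge0$, so $\mathbf g(\mathbf x)=\mathbf x$. Any proof of Theorem 3.4 therefore establishes this fixed-point theorem, even before cycles enter the picture. In [5] that step is supplied by the existence theorem for variational inequalities on compact convex sets.

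# 5 Summary

We have proved Theorems 3.1–3.5 of Hagstrom and Tseng from two elementary lemmas on cycles and Brouwer's theorem. For feasible demands and continuous, cycle-wise nonnegative costs, a strongly acyclic equilibrium is a fixed point of one explicit map. The toll in that map vanishes at every fixed point, so no limit of equilibria or sensitivity analysis of linear programs is required. Under the hypotheses of Theorem 3.5, such an equilibrium is obtained from any given one by minimizing total flow beneath it.
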